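# From Least Favorable Distributions to Minimax Robust Tests: The Price of the Likelihood Ratio Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic minimax theory identifies the least favorable distributions of a robust binary test whenever one pair is least favorable for all sample sizes and priors. This paper determines how far that conclusion extends from the distributions to the test. Compact convex classes on a finite alphabet are considered, for which such a pair exists and has a common support. Let $R$ be the minimax error probability and $L=\log(1/R)$. It is shown that the robust likelihood ratio can be extended beyond this support so that, for all sample sizes and priors, its test loses at most a factor $(1+o(1))L/\log L$ as $L\to\infty$. Moment classes are constructed on which every deterministic statistic with optimal error exponents at all thresholds loses this factor, constant included, with a single sample. For randomized statistics the sharp single-sample factor is $\log L$. Finally, for every large $n$, classes are given on which, at equal priors, every test that is monotone in a per-sample statistic loses a factor of order at least $\log n/\log\log n$, or $\log\log n$ if the statistic is randomized. This holds even if the statistic is tuned to $n$.

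## I. Introduction

In robust binary hypothesis testing, the distribution of the data under $\mathcal H_j$ is only known to lie in a class $\mathscr G_j$, and a rule with the smallest worst-case error probability is sought. The standard design has two steps. A pair of least favorable distributions (LFDs) is found first. Its log-likelihood ratio is then summed over the observations and compared with a threshold.

Gül [1] showed that the first step can be carried out asymptotically. If finite-sample LFDs exist, they maximize the $u$-affinity
$$D_u(G_0,G_1)=\sum_y g_1(y)^u g_0(y)^{1-u},\qquad u\in(0,1),$$
so a unique maximizer identifies them. From this it is concluded in [1] that the finite-sample minimax robust test coincides with the asymptotically minimax robust (AMR) test.

The second step needs care when the LFDs vanish on part of the sample space, as often happens for moment classes. There the likelihood ratio is $0/0$, while other members of the classes still place mass. It is shown below that this can cost an unbounded factor in error probability, whatever values are assigned.

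### A. Related work

Huber [2] proved that a stochastic ordering condition makes the likelihood ratio test minimax for all sample sizes. The condition holds for 2-alternating capacities, where it is equivalent to the minimization of $f$-divergences [3], and for band models [4], [5]. The implication from $f$-divergence minimality to the ordering is stated for general classes in [5, Theorems 2 and 3], [1, Theorem II.5] and [7, Theorem II.1]. In that generality it fails (Remark II.1), although the results for capacities and bands are unaffected.

The asymptotic design is developed in [6]. The closest limitation result is [7], where one pair maximizes every $D_u$ without being least favorable. Hence the existence hypothesis of [1] cannot be dropped. Moment classes that violate Huber's condition appear in [8]. The present work addresses the complementary case, in which exact LFDs exist at every sample size. Without such LFDs, the test of [9], which sums a per-sample statistic, guarantees an error of order $\sqrt R$ at equal priors for convex classes of positive densities.

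Several known ideas are used: backward recursion for minimax tests [10], randomized rounding of bounded observations [11], the convex-order extremality of comonotone couplings [12], and tail bounds through hinge functions [13].

### B. Summary of the paper and its contributions

All results concern compact convex classes on finite alphabets. The *loss* of a test is its worst-case error probability divided by the minimax value $R=e^{-L}$.

1. If finite-sample LFDs with a common support exist, one extension of their likelihood ratio has loss at most $(1+o(1))L/\log L$ for all sample sizes and priors. A randomized extension has, in addition, single-sample loss at most $2+\log(1+L)$ (Theorem III.1).
2. Both bounds are attained with one sample, including the leading constant, among statistics with optimal error exponents at all thresholds. The examples are moment classes in which the maximizer of $D_u$ is unique, does not depend on $u$, and is least favorable at every sample size (Theorem IV.1).
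3. For classes depending on $n$, the loss remains unbounded at equal priors, even if the statistic is tuned to $n$ and the sum is replaced by any monotone rule (Theorem V.1).

### C. Outline of the paper

Section II gives the definitions and characterizes finite-sample LFDs. Section III proves the upper bounds and Section IV the matching lower bounds. Section V treats tuned statistics, and Section VI concludes the paper. The proofs of the lemmas are in the appendices.

### D. Notations

Distributions are written in upper case and their mass functions in lower case. Boldface denotes sequences and product mass functions. The point mass at $y$ is $\Delta_y$, and $z_+=\max(z,0)$. Logarithms are natural. The Lambert function $W$ is defined by $W(L)e^{W(L)}=L$, so that $W(L)\sim\log L$.

## II. Finite-Sample Least Favorable Distributions and Their Tests

Let $\mathscr G_0$ and $\mathscr G_1$ be disjoint compact convex sets of distributions on a finite set $\Omega$. Under $\mathcal H_j$, the observations $Y_1,\dots,Y_n$ are i.i.d. with some distribution $G_j\in\mathscr G_j$. The prior is parametrized by $\tau=\log(\pi_0/\pi_1)$. A rule $\delta:\Omega^n\to[0,1]$ has error probability
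$$P_E(\delta,G_0,G_1)=\pi_0\,\mathbb E_{G_0}[\delta]+\pi_1\,\mathbb E_{G_1}[1-\delta].$$
The minimax error and the Bayes error of a pair are
$$R_n(\tau)=\min_\delta\max_{G_0,G_1}P_E,\qquad B_n(\tau;G_0,G_1)=\sum_{\boldsymbol y\in\Omega^n}\min\{\pi_0\boldsymbol g_0(\boldsymbol y),\pi_1\boldsymbol g_1(\boldsymbol y)\}.$$

### A. Minimax robustness concepts

**Definition II.1 (Finite-sample LFDs).** The distributions $\hat G_0\in\mathscr G_0$ and $\hat G_1\in\mathscr G_1$ are *finite-sample LFDs* if $R_n(\tau)=B_n(\tau;\hat G_0,\hat G_1)$ for all $n$ and $\tau$.

Equivalently, the pair belongs to a saddle point for every sample size and prior. Huber's sufficient condition is that $\hat l=\hat g_1/\hat g_0$ satisfies
$$G_0[\hat l<t]\ge\hat G_0[\hat l<t],\qquad G_1[\hat l<t]\le\hat G_1[\hat l<t]\tag{1}$$
for all $t$, $G_0$ and $G_1$. In [1], minimaxity at every sample size and (1) are treated as equivalent. Under (1) the likelihood ratio test loses nothing. The results below assume only Definition II.1.

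**Definition II.2 (Scores and monotone tests).** A *score* $\Psi$ assigns to each $y\in\Omega$ a real random variable $\Psi(y)$, drawn independently for each observation. It is *deterministic* if every $\Psi(y)$ is constant. A *monotone test* based on $\Psi$ decides for $\mathcal H_1$ when $(\Psi(Y_1),\dots,\Psi(Y_n))$ lies in a Borel set that is closed under increasing any coordinate. The smallest possible loss is
$$\rho_n(\Psi,\tau)=\inf_{\text{monotone }\delta}\ \max_{G_0,G_1}\frac{P_E(\delta,G_0,G_1)}{R_n(\tau)}.$$

Monotone tests include likelihood ratio tests with any threshold and any real values outside the support. They also include tests based on clipped sums, trimmed means and medians of the scores.

**Definition II.3 (Uniform asymptotic minimax robustness).** A score is *uniformly AMR* if $\frac1n\log\rho_n(\Psi,nt)\to0$ for every $t\in\mathbb R$.

Here $t$ is the threshold for the empirical mean of the log-likelihood ratio. The definition therefore asks for the optimal error exponent at every threshold.

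### B. Relation to divergence minimization

**Theorem II.1.** *For $(\hat G_0,\hat G_1)\in\mathscr G_0\times\mathscr G_1$, the following are equivalent:*

(a) *The pair minimizes every $f$-divergence.*

(b) *The pair maximizes $\sum_y\min\{c_0g_0(y),c_1g_1(y)\}$ for all $c_0,c_1\ge0$.*

(c) *The pair consists of finite-sample LFDs.*

That (b) implies (c) is asserted in [5] by way of (1). The following proof avoids (1).

*Proof.* The functionals $\min\{c_0,c_1\}-\sum_y\min\{c_0g_0,c_1g_1\}$ are $f$-divergences, and every $f$-divergence is a nonnegative mixture of them [14]. Thus (a) and (b) are equivalent. Condition (c) implies (b) because $B_1(\tau;G_0,G_1)\le R_1(\tau)$ for every pair.

Assume (b). Let $\mathcal A_n\subset[0,1]^2$ be the compact convex set of pairs $(\alpha,\beta)$ that bound the worst-case false alarm and miss probabilities of some $n$-sample rule. It is claimed that, for all $c_0,c_1\ge0$,
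$$\min_{\mathcal A_n}(c_0\alpha+c_1\beta)=\sum_{\boldsymbol y\in\Omega^n}\min\{c_0\hat{\boldsymbol g}_0(\boldsymbol y),c_1\hat{\boldsymbol g}_1(\boldsymbol y)\}.$$
This is clear for $n=0$, and "$\ge$" always holds. For the induction step, observe $Y_1=y$, select $(\alpha_y,\beta_y)\in\mathcal A_{n-1}$, and apply the corresponding rule to the remaining data. By the minimax theorem and the induction hypothesis, the best selection guarantees
$$\min_{(\alpha_y,\beta_y)_y}\max_{G_0,G_1}\sum_y\big(c_0g_0(y)\alpha_y+c_1g_1(y)\beta_y\big)=\max_{G_0,G_1}\sum_{\boldsymbol y\in\Omega^{n-1}}\sum_y\min\{c_0\hat{\boldsymbol g}_0(\boldsymbol y)g_0(y),\,c_1\hat{\boldsymbol g}_1(\boldsymbol y)g_1(y)\}.$$
By (b), every inner sum is maximized at $(\hat G_0,\hat G_1)$. ∎

In particular, finite-sample LFDs maximize every $D_u$, in agreement with [1]. However, the minimax rule just constructed is recursive and need not be a likelihood ratio test.

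*Remark II.1 (Failure of the stochastic ordering).* Let $\Omega=\{0,\frac12,1\}$, and let $\mathscr G_0$ and $\mathscr G_1$ contain all distributions with mean $\frac13$ and $\frac23$, respectively. Randomized rounding maps every admissible pair to the Bernoulli pair, which therefore satisfies (a). Both classes contain a distribution with mass $\frac23$ at $\frac12$. Hence (1) fails at $t=1$ for every value of $\hat l(\frac12)$. In this example randomized rounding repairs the test. In those of Sections IV and V, no randomized score does.

## III. Guarantees for the Robust Likelihood Ratio Test

**Theorem III.1 (Upper bounds).** *Suppose that finite-sample LFDs exist and have a common support $\Omega_0$. Write $L=\log(1/R_n(\tau))$. There are a deterministic score and a randomized score, both equal to $\log\hat l$ on $\Omega_0$ and independent of $n$ and $\tau$, such that the test $\sum_k\Psi(Y_k)\ge\tau$ has loss at most*
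$$1+\frac{L}{W(L)}\qquad\text{for all $n$ and $\tau$.}\tag{2}$$
*Both scores are uniformly AMR. For $n=1$, the loss of the randomized score is also at most*
$$2+\log(1+L).\tag{3}$$

*Proof.* **Construction of the scores.** Let $x_0<\dots<x_m$ be the values of $X=\log\hat l$ on $\Omega_0$. For $i=1,\dots,m$, take a single-sample minimax rule for some $\tau\in(x_{i-1},x_i)$, and denote it by $\phi_r$ for all $r\in(x_{i-1},x_i]$. Put $\phi_r=1$ for $r\le x_0$ and $\phi_r=0$ for $r>x_m$.

A minimax rule is a Bayes rule for the LFDs, and its worst case is attained at the LFDs. Therefore $\phi_r=1\{X\ge r\}$ on $\Omega_0$, and
$$\mathbb E_{G_0}[\phi_r]\le\hat G_0[X\ge r],\qquad\mathbb E_{G_1}[1-\phi_r]\le\hat G_1[X<r]\tag{4}$$
for all $r$, $G_0$ and $G_1$. Define
$$F_y(s)=\int_s^\infty\phi_r(y)\,dr,\qquad\bar F_y(s)=\int_{-\infty}^s(1-\phi_r(y))\,dr,\qquad\psi(y)=x_0+F_y(x_0).$$
The deterministic score is $\psi$. Since $F_y(s)-\bar F_y(s)=\psi(y)-s$, one has $(\psi(y)-s)_+\le F_y(s)$, with equality outside $(x_0,x_m)$.

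The greatest convex minorant of the piecewise linear function $F_y$ thus has the form $s\mapsto\mathbb E(\Psi(y)-s)_+$, where $\Psi(y)$ is finitely valued with mean $\psi(y)$. This defines the randomized score. The atoms of $\Psi(y)$ are the kinks of the minorant, where it touches $F_y$. On $\Omega_0$, $F_y(s)=(X(y)-s)_+$, so both scores equal $X$.

**Proof of (2).** Either score satisfies $\mathbb E(\Psi(y)-s)_+\le F_y(s)$ and $\mathbb E(s-\Psi(y))_+\le\bar F_y(s)$. Integrating (4) gives
$$\mathbb E_{G_0}(\Psi-s)_+\le\mathbb E_{\hat G_0}(X-s)_+,\qquad\mathbb E_{G_1}(s-\Psi)_+\le\mathbb E_{\hat G_1}(s-X)_+.\tag{5}$$
By replacing one summand at a time, (5) extends to sums of $n$ independent terms.

On $\Omega_0^n$, let $Z=\sum_kX(y_k)-\tau$ and $\nu=\min\{\pi_0\hat{\boldsymbol g}_0,\pi_1\hat{\boldsymbol g}_1\}$. The measure $\nu$ has mass $R=R_n(\tau)$, and
$$\pi_0\hat{\boldsymbol g}_0=e^{(-Z)_+}\nu,\qquad\pi_1\hat{\boldsymbol g}_1=e^{Z_+}\nu.$$
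Since $\int e^{|Z|}d\nu=1-R$, Jensen's inequality yields $\int|Z|\,d\nu\le RL$.

For $c>0$, bound $1\{z\ge0\}$ by $(1+z/c)_+$ and $1\{z<0\}$ by $(1-z/c)_+$. Then (5) gives
$$P_E\le\int\Big[1+\frac{|Z|}c+\Big(1-\frac{|Z|}c\Big)_+e^{|Z|}\Big]d\nu\le R\Big(1+\frac{L+e^{c-1}}c\Big).$$
The choice $c=1+W(L)$ proves (2). Along $\tau=nt$ one has $L=O(n)$, so both scores are uniformly AMR.

**Proof of (3).** Fix $y$ with $\Pr[\Psi(y)\ge\tau]>0$, and let $b$ be the smallest atom of $\Psi(y)$ in $[\tau,\infty)$. Since the minorant touches $F_y$ at $b$,
$$\int_{\tau-1}^b\phi_r(y)\,dr=F_y(\tau-1)-F_y(b)\ge(b-\tau+1)\Pr[\Psi(y)\ge\tau].$$
Consequently, for every $y$,
$$\Pr[\Psi(y)\ge\tau]\le\int_{\tau-1}^\infty\frac{\phi_r(y)}{1+(r-\tau)_+}\,dr.$$
By (4), the false alarm probability is at most $\mathbb E_{\hat G_0}[h(Z)]$, where $h(z)=(1+z)_+$ for $z\le0$ and $h(z)=1+\log(1+z)$ for $z\ge0$. The same argument with $\bar F_y$ and the largest atom below $\tau$ bounds the miss probability by $\mathbb E_{\hat G_1}[h(-Z)]$. Using $(1-z)e^z\le1$ and Jensen's inequality,
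$$P_E\le\int\big[1+\log(1+|Z|)+(1-|Z|)_+e^{|Z|}\big]d\nu\le R\,\big(2+\log(1+L)\big).\qquad∎$$

*Remark III.1 (Full support).* If $\Omega_0=\Omega$, then (4) is Huber's condition (1), and the likelihood ratio test is exactly minimax. Any loss therefore comes from observations outside the support of the LFDs.

## IV. Matching Lower Bounds for Moment Classes

### A. Dependent binary sensors

Let $K$ be a large integer and $a=\lceil\log K\rceil$. An observation $y=(y^{(i)})_{-K<i\le K}\in\Omega=\{0,1\}^{2K}$ lists the alarms of $2K$ sensors. For $-K\le i\le K$, let $v_i$ be the pattern in which exactly the sensors with index at most $i$ raise an alarm. Define distributions on these nested patterns by
$$\hat g_0(v_i)=p\,w_i\,e^{(-i)_+},\qquad\hat g_1(v_i)=p\,w_i\,e^{i_+},\qquad w_i=\begin{cases}1,&|i|=K,\\ a^{-1/2},&|i|=a,\\ K^{-2},&\text{otherwise,}\end{cases}$$
where $p=(1+o(1))e^{-K}$ is the normalizing constant. The uncertainty classes are the moment classes
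$$\mathscr G_j=\{G:\ \mathbb E_G[Y]=\mathbb E_{\hat G_j}[Y]\}.\tag{6}$$
Thus the false alarm and detection probabilities of each sensor are known, while the dependence between the sensors is arbitrary.

Let $x(y)=\sum_iy^{(i)}-K$ be the centered alarm count, so that $x(v_i)=i=\log\hat l(v_i)$. For $y\ne v_{-K}$, let $s(y)$ be the largest index of an alarm. Put
$$D=\mathbb E_{\hat G_1}[x],\qquad\eta=e^{-7K},\qquad\gamma=e^{-15K},\qquad t=D-\eta/4.$$
The *mirror map* $\bar y^{(i)}=1-y^{(1-i)}$ sends $v_i$ to $v_{-i}$ and interchanges the two classes. In this section, $o(1)$ refers to $K\to\infty$, uniformly over scores and tests.

### B. Lower bounds for asymptotically minimax scores

**Theorem IV.1 (Sharpness).** *The classes (6) have the finite-sample LFDs $(\hat G_0,\hat G_1)$, and this pair is the unique maximizer of $D_u$ for every $u\in(0,1)$. Moreover, $L=\log(1/R_1(0))=K+o(1)$, and every uniformly AMR score satisfies*
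$$\rho_1(\Psi,0)\ge(1-o(1))\log L.$$
*Every deterministic uniformly AMR score satisfies*
$$\rho_1(\Psi,0)\ge(1-o(1))\frac{L}{\log L}.$$
*Hence neither (2) nor (3) can be improved asymptotically among such scores.*

The proof rests on a conflict between large and small samples. Optimal exponents force a pattern with many alarms to be ranked high. With a single sample, the adversary exploits this by spreading the alarms of the rare pattern $v_K$ over many patterns.

A single-sample monotone test is given by an upper set $C\subset\mathbb R$, and decides for $\mathcal H_1$ with probability $q(y)=\Pr[\Psi(y)\in C]$. A score is said to *underrate* if there are $C$, $i$ and $y\ne v_{-K}$ with
$$q(v_i)\ge\tfrac12\qquad\text{and}\qquad x(y)\ge i+2+q(y)\,(s(y)-i).\tag{7}$$
It *overrates* if the mirrored score $y\mapsto-\Psi(\bar y)$ underrates. It is *balanced* if it does neither.

*Proof of Theorem IV.1.* Lemma IV.2 gives the statements about the LFDs and $L$. By Lemma IV.3, a uniformly AMR score is balanced. The two bounds then follow from parts 1 and 3 of Lemma IV.4. ∎

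**Lemma IV.2 (LFDs of the sensor model).** *The pair $(\hat G_0,\hat G_1)$ satisfies condition (b) of Theorem II.1 and uniquely maximizes every $D_u$. Furthermore, $R_1(0)=(1+o(1))p$.*

*Proof.* See Appendix A. ∎

**Lemma IV.3 (Large-sample penalty).** *If $\Psi$ underrates, there is a pair in $\mathscr G_0\times\mathscr G_1$ under which, for every $N$ and $\tau=Nt$, every $N$-sample monotone test based on $\Psi$ satisfies*
$$P_E\ge\tfrac12\big(e^{\gamma N}-1\big)R_N(\tau).$$
*If $\Psi$ overrates, the same holds with $\tau=-Nt$.*

*Proof.* See Appendix B. ∎

**Lemma IV.4 (Single-sample penalty).** *Let $\Psi$ be balanced, $n=1$ and $\tau=0$.*

1. *There is a pair in $\mathscr G_0\times\mathscr G_1$ under which every monotone test has $P_E\ge(1-o(1))\,p\log K$.*
2. *If $\Psi$ is deterministic, there is a pair under which every monotone test has $P_E\ge(\frac12-o(1))\,pK/\log K$.*
3. *If $\Psi$ is deterministic, every monotone test has $P_E\ge(1-o(1))\,pK/\log K$ under some pair.*

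*Proof.* See Appendix C. ∎

*Remark IV.1 (Randomized decisions).* Replacing a rule $\delta$ by $1\{\delta\ge\frac12\}$ at most doubles both error probabilities. Hence a deterministic rule with loss at most 2 always exists. For the same reason, all lower bounds in this paper remain valid, up to a factor 2, for nondecreasing $[0,1]$-valued functions of the scores.

## V. Scores Tuned to the Sample Size

Theorem IV.1 requires one score to serve several sample sizes and priors. This requirement is now removed by placing the conflicting problems inside a single problem with equal priors.

**Theorem V.1.** *For every sufficiently large $n$, there are moment classes on at most $n^{1/10}$ letters with the following properties. They have finite-sample LFDs with a common support, which uniquely maximize every $D_u$. Every score satisfies*
$$\rho_n(\Psi,0)\ge(1-o(1))\log\log n,$$
*and every deterministic score satisfies*
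$$\rho_n(\Psi,0)\ge\Big(\frac1{32}-o(1)\Big)\frac{\log n}{\log\log n}.$$

*Proof.* **The classes.** Let $N=n-1$ and $K=\lfloor\frac1{16}\log N\rfloor$, so that $\gamma N\ge e^K$. Start from the classes (6). Let $\pi^\pm$ be the priors with log-odds $\pm Nt$, and define
$$\kappa_j^\pm=\frac{\pi_j^\pm}{K\,R_N(\pm Nt)},\qquad c=(2R_1(0))^{-1/N}.$$
Add a filler letter $\circ$, two selector letters $\oplus,\ominus$, and two letters $z_0,z_1$. The alphabet then has $4^K+5\le n^{1/10}$ letters. For a large $\theta$, put $\theta_1=\theta$ and $\theta_0=1/\theta$. Let $\mathscr G_j'$ consist of the distributions
$$G_j'=\varepsilon\Big[\theta_j^{N}G_j+c\,\theta_j^{-1}\Delta_\circ+\theta_j^{-N^2}\big(\kappa_j^+\Delta_\oplus+\kappa_j^-\Delta_\ominus\big)\Big]+r_j\Delta_{z_j},\qquad G_j\in\mathscr G_j,$$
where $\varepsilon>0$ is so small that the remaining masses $r_j$ are positive.

These are moment classes, since they prescribe the masses of the new letters and the probability of each alarm. The functionals in condition (b) and $D_u$ are sums over letters, and the masses of the new letters are fixed. By Lemma IV.2, the images of $\hat G_0$ and $\hat G_1$ are therefore finite-sample LFDs and uniquely maximize every $D_u$.

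**The minimax error.** Sequences containing $z_0$ or $z_1$ do not contribute to the Bayes error. Consider a sequence with $k_1$ letters from $\Omega$, $k_2$ fillers and $k_3$ selectors, where $k_1+k_2+k_3=N+1$. Its probability under $G_j'$ is $\varepsilon^n\theta_j^d$ times a factor free of $\theta$ and $\varepsilon$, where
$$d=Nk_1-k_2-N^2k_3.$$
If $d=0$, then $N$ divides $k_2$, which leaves only $(k_1,k_2,k_3)=(1,N,0)$ and $(N,0,1)$. The sequences with $d\ne0$ contribute $\varepsilon^nO(1/\theta)$ for fixed $n$. Thus, for large $\theta$, the minimax error of the new classes satisfies
$$R_n'(0)=\frac{n\varepsilon^n}2\Big(1+\frac2K+O(1/\theta)\Big)\le\frac{n\varepsilon^n}2\Big(1+\frac3K\Big).\tag{8}$$

**The error of a monotone test.** Fix a score and a monotone test. Conditioning on the positions and scores of the new letters leaves a monotone test of the letters from $\Omega$.

Suppose that the restriction of the score to $\Omega$ is balanced. Use the pair from part 1 of Lemma IV.4, or from part 2 if the score is deterministic. These pairs do not depend on the test. The sequences of composition $(1,N,0)$ then contribute at least $\frac12n\varepsilon^n$ times $(1-o(1))\log K$, respectively times $(\frac12-o(1))K/\log K$.

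Otherwise, use the pair from Lemma IV.3. The sequences of composition $(N,0,1)$ with the matching selector contribute at least
$$\frac{n\varepsilon^n}2\cdot\frac{e^{\gamma N}-1}{2K}\ge\frac{n\varepsilon^n}2\,K.$$
In both cases, division by (8) gives the stated bounds.

Finally, move a mass $\zeta>0$ from $z_j$ to $z_{1-j}$ in every member of $\mathscr G_j'$. The LFDs now have a common support, and condition (b) and uniqueness are preserved. Every error probability changes by at most $n\zeta$, so the bounds persist for small $\zeta$. ∎

## VI. Conclusion

For compact convex classes on finite alphabets, the asymptotic design recovers finite-sample LFDs, but need not recover a minimax test. When the LFDs have a common support, the worst-case price of a uniformly AMR likelihood ratio test is $(1+o(1))L/\log L$. With one sample, randomized scores reduce it to $(1+o(1))\log L$ and no further. Tuning the score to the sample size does not make the loss bounded over all classes.

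Two questions are left open. The bound (3) is proved only for $n=1$, and the rates in Theorem V.1 are not claimed to be sharp.

## Appendix A: Proof of Lemma IV.2

The likelihood ratio $\hat l(v_i)=e^i$ increases with $i$. For any $c_0,c_1$, some Bayes rule for $(\hat G_0,\hat G_1)$ is therefore constant or equal to one coordinate $y^{(i)}$. Its error probabilities are constant over the classes (6), which proves (b). By Theorem II.1,
$$R_1(0)=\frac p2\sum_iw_i=(1+o(1))p.$$

For $y\in\Omega$, define the signed measure
$$\sigma_y=\Delta_{v_{-K}}+\sum_iy^{(i)}(\Delta_{v_i}-\Delta_{v_{i-1}}).$$
It has unit mass, mean vector $y$ and coefficients in $\{0,\pm1\}$. It is affine in $y$ and $\sigma_{v_i}=\Delta_{v_i}$, so $\mathbb E_{G}[\sigma_Y]=\hat G_j$ for $G\in\mathscr G_j$. For any function $h$,
$$\int h(x)\,d\sigma_y=h(-K)+\sum_iy^{(i)}\big(h(i)-h(i-1)\big).\tag{9}$$
If $h$ is strictly convex, its increments strictly increase. Then (9) is at least $h(x(y))$, with equality only for nested $y$. Together with the weighted AM–GM inequality, this gives
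$$D_u(G_0,G_1)\le(1-u)\,\mathbb E_{G_0}[e^{ux}]+u\,\mathbb E_{G_1}[e^{(u-1)x}]\le D_u(\hat G_0,\hat G_1).$$
Equality forces both distributions to be supported on nested patterns, and then $G_j=\mathbb E_{G_j}[\sigma_Y]=\hat G_j$. ∎

## Appendix B: Proof of Lemma IV.3

By the mirror symmetry, it suffices to treat a score that underrates. Take $C,i,y$ from (7), and write $q=q(y)$ and $s=s(y)$. Put $\eta_1=\eta$, $\eta_0=\eta e^{-s}$ and
$$G_j=(\hat G_j-\eta_j\sigma_y)+\eta_j\Delta_y.$$
For large $K$, $\hat g_j(v_k)\ge pK^{-2}\ge3e^{-2K}$, while $\eta_j\le e^{-6K}$. The first term is therefore a positive measure, and $G_j\in\mathscr G_j$.

**1. Reduction to a simple pair.** Give each observation a label with two entries. The first is $k$ if the observation is $v_k$ drawn from the first term, and $*$ if it is drawn from the added atom. The second is "in" or "out", according to whether its score lies in $C$. Given the label, the score has the same law under both hypotheses.

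Under $\mathcal H_1$ only, replace the label $(*,\text{out})$ by $(i,\text{in})$ and redraw the score accordingly. This raises the score, so it cannot increase the miss probability of a monotone test. Hence
$$P_E\ge B_N(\tau;\tilde G_0,\tilde G_1),$$
where $\tilde G_0,\tilde G_1$ are the resulting label distributions.

**2. The new pair has a smaller divergence.** Split $\hat g_j(v_k)$ between $(k,\text{in})$ and $(k,\text{out})$ in the proportions $q(v_k)$ and $1-q(v_k)$, and discard labels of mass zero. On these labels, $\tilde g_j=\hat g_j(1+\xi_j)$ with $|\xi_j|\le e^{-4K}$. This uses $q(v_i)\ge\frac12$ for the label $(i,\text{in})$. The label $(*,\text{in})$ has masses $\eta e^{-s}q$ and $\eta q$ under $\tilde G_0$ and $\tilde G_1$, and $\tilde g_1(*,\text{out})=0$.

The inequality $\log z\le z-1$ gives
$$(1+\xi_1)\log\frac{1+\xi_1}{1+\xi_0}\le\xi_1-\xi_0+\frac{(\xi_1-\xi_0)^2}{1+\xi_0}\le\xi_1-\xi_0+5e^{-8K}.$$
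Thus $\tilde D=\mathbb E_{\tilde G_1}[\log(\tilde g_1/\tilde g_0)]$ satisfies
$$\tilde D\le D+\sum\hat g_1\xi_1(x+1)-\sum\hat g_1\xi_0+\eta qs+5e^{-8K},$$
where the sums run over the labels without $*$. By (9),
$$\sum\hat g_1\xi_1(x+1)=\eta\big[(1-q)(i+1)-x(y)-1\big],\qquad-\sum\hat g_1\xi_0=\eta e^{-s}\!\int e^x\,d\sigma_y\le\eta.$$
Using (7), for large $K$,
$$\tilde D\le D+\eta\big[i+1-q+q(s-i)-x(y)\big]+5e^{-8K}\le D-\frac\eta2=t-\frac\eta4.$$

**3. Comparison of the Bayes errors.** For any pair with $N$-sample log-likelihood ratio $S$, the Bayes error equals $\pi_1\mathbb E[\min\{1,e^{\tau-S}\}]$, with the expectation taken under $\mathcal H_1$. For both pairs considered here, the terms of $S$ lie in $[-K-1,K+1]$ under $\mathcal H_1$. By Hoeffding's inequality [15], $S$ deviates from its mean by $N\eta/8$ or more in a given direction with probability at most
$$\exp\Big(-\frac{2N(\eta/8)^2}{(2K+2)^2}\Big)\le e^{-\gamma N}.$$
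The mean is at most $\tau-N\eta/4$ for the new pair and equals $\tau+N\eta/4$ for the LFDs. Therefore
$$P_E\ge\pi_1(1-e^{-\gamma N}),\qquad R_N(\tau)\le\pi_1\big(e^{-\gamma N}+e^{-N\eta/8}\big)\le2\pi_1e^{-\gamma N}.\qquad∎$$

## Appendix C: Proof of Lemma IV.4

Let $b$ be an integer with $4\sqrt a\le b\le a^2$, and let $J_b=\lfloor K/b\rfloor$. Divide the sensors with index above $-a$, in increasing order, into $J_b$ blocks of length $b$ and one remaining block. Let $y_k$ be the pattern $v_{-a}$ with the $k$th block switched on, and define
$$G_0^b=\hat G_0+p\Big(\sum_{k=1}^{J_b+1}\Delta_{y_k}-\Delta_{v_K}-J_b\Delta_{v_{-a}}\Big).$$
The total mass and all alarm probabilities are unchanged. Also, $\hat g_0(v_K)=p$ and $\hat g_0(v_{-a})\ge pK/\sqrt a\ge4pJ_b$. Hence $G_0^b\in\mathscr G_0$, and it keeps mass at least $pK/(2\sqrt a)$ at $v_{-a}$. Let $G_1^b\in\mathscr G_1$ be its mirror image.

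Consider a monotone test $q$ under a pair $(G_0^b,G_1^{b'})$. If $q(v_{-a})\ge\frac12$ or $q(v_a)<\frac12$, then $P_E\ge pK/(8\sqrt a)$ for all admissible $b,b'$. For large $K$ this exceeds all three claimed bounds.

Otherwise there is an index $i$ with $-a<i\le a$ and $q(v_{i-1})<\frac12\le q(v_i)$. For $k\le J_b$, one has $x(y_k)=b-a$ and $s(y_k)-i=kb-a-i\le kb$. Since (7) fails,
$$q(y_k)>\frac{b-a-i-2}{kb}.\tag{10}$$
Apply the same argument to the mirrored score, with the mirrored test $y\mapsto1-q(\bar y)$. This gives (10) for $1-q(\bar y_k)$, with $b'$ in place of $b$ and $1-i\in(-a,a]$ in place of $i$.

**1.** Take $b=b'=a^2$. By (10) and its mirrored form, both error probabilities are at least
$$p\Big(1-\frac{2a+2}{a^2}\Big)\sum_{k=1}^{J_b}\frac1k=(1-o(1))\,p\log K.$$

**2.** If $\Psi$ is deterministic, then $q$ takes values in $\{0,1\}$. Thus (10) forces $q(y_k)=1$ whenever $b\ge a+i+2$. Taking $b=b'=2a+2$ gives
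$$P_E\ge pJ_b=\big(\tfrac12-o(1)\big)\frac{pK}{\log K}.$$

**3.** For a deterministic score, take instead $b=a+i+2+\lceil4\sqrt a\rceil$ and $b'=a+3-i+\lceil4\sqrt a\rceil$. Then $b+b'=(2+o(1))a$, and the same reasoning gives
$$P_E\ge\frac p2(J_b+J_{b'})\ge p\Big(\frac{2K}{b+b'}-1\Big)=(1-o(1))\frac{pK}{\log K}.\qquad∎$$
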